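# The set of sustainable emission caps for firms with Leontief technologies

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study how coalitional stability depends on the emission cap when firms with a common linear technology share permits through the constrained equal awards ($CEA$) rule. We call a cap sustainable if the pessimistic core is non empty. Sufficiently tight caps and non binding caps are known to be sustainable. We show that almost anything can happen in between. For $n\ge 3$ firms with equal individual demands and a fixed tax, the possible sets of sustainable caps are exactly the closed finite unions of intervals that contain the two known ranges. If the numbers of firms and products are unrestricted, we also characterize, up to uniform approximation on compact intervals, how the degree of stability can vary with the cap. Finally, with a single product, the maximum number of separate intervals of sustainable caps is $2^{\Theta(n)}$, and two resources suffice for the lower bound. In all three constructions the stated instability persists under every bankruptcy rule.

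## 1 Introduction

Climate agreements ask for emission limits that are lowered step by step. An authority that issues permits therefore has to choose a sequence of caps, and it would like the firms to accept the outcome at each of them.

Gutiérrez, Llorca, Sánchez-Soriano and Mosquera (2018), henceforth GLSM, propose a model for this problem. Firms pool their resources, each coalition $S$ claims its optimal amount $d_S$ of permits, and a bankruptcy rule divides the cap $r$. Under the $CEA$ rule they obtain a stable distribution of profits in two cases. The first is $r\ge d_N$, where the cap does not bind the set $N$ of all $n$ firms. The second, their Corollary 13, is $d_i+d_j\ge 2r/n$ for all firms $i,j$. They suggest using this result to manage progressive reductions.

A reduction that starts in the first range and ends in the second must cross the caps between them. One might hope that a better argument would cover those caps. Failing that, one might hope that a binding cap which is stable remains so when it is tightened. This leads to three questions:

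a) Which sets of caps can be the set on which a stable distribution exists?

b) How much stability can be lost when the cap is lowered?

c) How many times can stability be lost and recovered with the simplest technology, and can another rule or another tax prevent this?

We answer a) for $n\ge3$ firms with a common individual demand $a$ and $d_N>na$. The possible sets are exactly the closed finite unions of intervals containing $(0,na]$ and $[d_N,\infty)$ (Theorem 4). For such firms, then, neither range of GLSM can be extended, and stability at one intermediate cap implies nothing about stability at another.

For b), we measure stability by the largest fraction of its worth that can be paid to every coalition at once. Under $CEA$, multiplying the cap by $\lambda<1$ multiplies this fraction by at least $\lambda$. On a compact interval of caps, every positive continuous profile that obeys this bound is approximated by some economy, possibly a very large one (Theorem 7).

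For c), we consider one product made from two resources. With $n=4m+4$ firms, stability can be lost and recovered $2^m$ times, and no rule or admissible tax closes the gaps (Theorem 9). With one product there are never more than $n4^n$ intervals of stable caps (Theorem 11).

Section 2 discusses earlier work and Section 3 outlines the method. Section 4 fixes the notation. Question a) is treated in Section 5, and questions b) and c) in Section 6. Sections 7 and 8 contain managerial implications and final remarks. The proofs are collected in the appendix.

## 2 Literature review

We review work on production games with a capped resource, and then the sources of the ideas used in our constructions.

Owen (1975) proved that linear production games have a non empty core. Funaki and Yamato (1999) studied a common-pool resource by means of games with externalities. Gutiérrez et al. (2016) added a capped resource to Owen's model. They proved stability when the cap does not bind the grand coalition, and their Example 10 has an empty core at one binding cap. GLSM built a bankruptcy rule into the game, obtained the condition recalled above, and gave an example with an empty core under the proportional rule. These two papers are the closest to ours, and both examine one cap at a time. Other related work concerns stable coalition structures under rationing rules (Gallo and Inarra, 2018), linear production without transfers (Martínez Mori and Toriello, 2025) and strategic claims (Zumer et al., 2026). We know of no earlier description of the set of stable caps of a fixed economy.

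It is classical that the core of an industry can appear and disappear as the size of the market changes when costs are not convex; see Telser (1994). Here returns to scale are constant, and the changes come from the rationing of permits. Theorems 4 and 7 are in the spirit of the results of Debreu (1974) and Mas-Colell (1977) on the arbitrariness of excess demands and equilibrium price sets, although the methods are unrelated. Murty (1980) showed that a parametric linear program can have exponentially many breakpoints. In Theorem 9 each coalition's profit has only one breakpoint as a function of its permits, and what changes exponentially often is the existence of a stable distribution.

Our degree of stability is a form of the multiplicative approximate core of Faigle and Kern (1993). It is equivalent to the relative cost of stability of Bachrach et al. (2009), from whom we also take the idea of creating instability with many small, pairwise intersecting coalitions. Attaching products to coalitions goes back to the direct markets of Shapley and Shubik (1969). Encoding choices in the digits of large integers is the usual device in subset sum reductions (Karp, 1972).

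## 3 Our approach

We keep the firms, the technology and the prices fixed, and let the cap vary. All our arguments rest on two observations.

First, under any rule a coalition can use whatever the outsiders leave unclaimed. We prove instability with this bound alone, so our negative results hold for every rule.

Second, under $CEA$ a coalition cannot obtain more than a rationed outsider. The outsiders can therefore hold it down by forming small groups with sufficient claims. We prove stability by exhibiting such groups.

## 4 Preliminaries

### 4.1 Production model

Let $N=\{1,\dots,n\}$ be the set of firms. An *economy* $(A,B,p,c)$ is an $LPP$ situation of GLSM with the cap left unspecified.

1. There are $q$ resources and $g$ products. The matrix $A\in\mathbb R_+^{(q+1)\times g}$ gives the inputs per unit of product, and its last row gives the emissions. Every product has positive emissions, and some resource is used by all products.
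2. Firm $i$ owns the bundle $b^i\in\mathbb R^q_+$, the $i$-th column of $B$. We write $b^S=\sum_{i\in S}b^i$, and all entries of $b^N$ are positive.
3. The tax per permit is $c>0$ and the price of product $j$ is $p_j$. The tax is *admissible*, meaning that each net profit $\pi_j=p_j-c\,a_{(q+1)j}$ is positive.

A coalition that buys $z$ permits earns
$$value(S;z)=\max\{p\cdot y-cz:\ Ay\le (b^S,z),\ y\ge0\}.$$
Its *demand* $d_S$ is the least maximizer of this concave function. It is convenient to work with
$$F_S(z)=\max\{\pi\cdot y:\ Ay\le (b^S,z),\ y\ge 0\}.$$
Since $F_S(z)=\max_{z'\le z}value(S;z')$, concavity gives $F_S(z)=value(S;\min\{z,d_S\})$. Thus $F_S$ is concave, piecewise linear and nondecreasing, $F_S(0)=0$, and $d_S$ is its least maximizer. In our constructions we specify the net profits, which determine the prices for any given $c$.

### 4.2 Bankruptcy rules

Given a cap $r>0$ and a partition $P$ of $N$, a *rule* $f$ awards each $S\in P$ an amount $f(S|P)\in[0,d_S]$. The awards add up to $\min\{r,\sum_{T\in P}d_T\}$. We assume nothing else about a general rule.

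The $CEA$ rule meets all claims if it can. Otherwise it awards $\min\{d_S,\lambda\}$, where $\lambda$ is chosen to exhaust the cap. Its awards are continuous, piecewise linear and nondecreasing in $r$.

### 4.3 Cooperative games and sustainable caps

The pessimistic game of GLSM at the cap $r$ is
$$v^f_r(S)=\min_{P\ni S}F_S\big(f(S|P)\big).$$
In particular, $v_r^f(N)=F_N(r)>0$. Writing $x(S)=\sum_{i\in S}x_i$, its core consists of the vectors $x\in\mathbb R^N$ with $x(N)=v^f_r(N)$ and $x(S)\ge v_r^f(S)$ for all $S$. It contains the optimistic core of GLSM, so our emptiness results apply to that core as well.

**Definition 1** *The degree of stability $\alpha^f(r)$ is the largest $\alpha\in[0,1]$ for which there is an $x$ with $x(N)=v_r^f(N)$ and $x(S)\ge\alpha\, v_r^f(S)$ for all $S$. The cap $r$ is $f$-sustainable if $\alpha^f(r)=1$, that is, if the core of $v_r^f$ is non empty.*

The next lemma states the two observations of Section 3.

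**Lemma 2** *Fix an economy, a cap $r$ and a coalition $S$.*

*(a) Suppose that the demands in every partition of $N\setminus S$ add up to at most $\beta$, where $\beta\le r$. Then $v_r^f(S)\ge F_S(r-\beta)$ for every rule $f$.*

*(b) Let $S\in P$, and let $(h_T)_{T\in P}$ be numbers with sum $r$. If $h_S\le t$, and $h_T\le\min\{d_T,t\}$ for all other $T\in P$, then $CEA(S|P)\le t$.*

## 5 The set of sustainable caps

We begin with the properties that hold in every economy. The two ranges below are due to Gutiérrez et al. (2016) and GLSM, and we include a short proof for completeness. Intervals may be single points, and "closed" means closed in $(0,\infty)$.

**Proposition 3** *The set of $CEA$-sustainable caps is a closed finite union of intervals. It contains $(0,n\min_i d_i]$ and $[d_N,\infty)$.*

When individual demands are equal, there are no other restrictions.

**Theorem 4** *Let $n\ge3$, $a\ge0$, $D>na$ and $c>0$. For $K\subseteq(0,\infty)$ the following are equivalent.*

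*(i) $K$ is the set of $CEA$-sustainable caps of an economy with $n$ firms, tax $c$, $d_i=a$ for all $i$, and $d_N=D$.*

*(ii) $K$ is a closed finite union of intervals containing $(0,na]\cup[D,\infty)$.*

*Moreover, the economy in (i) can be chosen so that no cap outside $K$ is sustainable under any rule.*

Three firms are needed, since with two firms every cap is sustainable by Proposition 2 of GLSM.

The proof uses *team economies*. Each firm $i$ owns one unit of a resource $i$ of its own and one unit of a common resource. A product is a triple $(T,e,\pi)$, where $\emptyset\ne T\subseteq N$ is its team and $e,\pi>0$. One unit of it uses one unit of each resource $i\in T$ and one unit of the common resource. It emits $e$ and yields the net profit $\pi$.

Coalition $S$ can make only the products with $T\subseteq S$. Adding the constraints on its members' own resources shows that every feasible plan $y$ satisfies
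$$\sum_j y_j|T_j|\le|S|.\tag{1}$$
Hence the constraint on the common resource is redundant. That resource is present only to meet Condition 1 of the model.

**Example 5** *Consider the team economy with three firms and the following products.*

| Team | (emissions, net profit) |
|---|---|
| each firm | $(1,11)$ |
| each pair | $(2,22),\ (5,40),\ (8,54),\ (11,64),\ (14,70)$ |
| $N$ | $(3,33),\ (6,57),\ (9,81),\ (12,93),\ (15,105)$ |

*This is the economy that the proof of Theorem 4 gives for $a=1$, $D=15$ and $K=(0,3]\cup\{9\}\cup[15,\infty)$. At $r=9$ each pair obtains $8$ permits and earns $54$, and $(27,27,27)$ is in the core. At $r=6$ each pair earns $40$, so a stable distribution would cost $60$, while $N$ earns $57$. At $r=12$ it would cost $96$, while $N$ earns $93$.*

## 6 Progressive reductions of the cap

Theorem 4 does not say how severe the instability is, and its construction needs more products as $K$ acquires more intervals. We address these two points in turn.

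### 6.1 How much stability can be lost

Under $CEA$, a small cut in the cap can cause only a small loss.

**Proposition 6** *In every economy, $\alpha^{CEA}$ is positive and continuous, and $\alpha^{CEA}(r)/r$ is nonincreasing in $r$.*

The next theorem is a converse.

**Theorem 7** *Let $I=[\underline r,\overline r]$ with $0<\underline r<\overline r$. Let $\sigma:I\to(0,1]$ be continuous, with $\sigma(r)/r$ nonincreasing. For all $\varepsilon>0$ and $c>0$ there is an economy with tax $c$ and $d_N>\overline r$ such that, for all $r\in I$,*
$$\alpha^{CEA}(r)\ge\sigma(r)\qquad\text{and}\qquad\alpha^f(r)\le\sigma(r)+\varepsilon\quad\text{for every rule }f.$$

Consequently, a function $\sigma:I\to(0,1]$ is a uniform limit of profiles $\alpha^{CEA}$ if and only if it is continuous and $\sigma(r)/r$ is nonincreasing. Caps with $\sigma(r)=1$ are exactly sustainable in Theorem 7. Full stability can therefore alternate with almost complete instability.

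**Corollary 8** *For every integer $k\ge1$ and every $L>3$ there is an economy with $d_N>L^k$ in which the caps $1,L,\dots,L^k$ are $CEA$-sustainable, while $\alpha^f(2L^i)\le3/L$ for $i=0,\dots,k-1$ and every rule $f$.*

### 6.2 How often stability can be lost

We now consider a single product. Then $F_S(z)$ is a fixed positive multiple of $\min\{z,d_S\}$. Changing the admissible tax changes only the multiple, so it does not affect which caps are sustainable.

With one resource, demands are additive. The merging proofness of $CEA$ and Theorems 7 and 11 of GLSM then make every cap sustainable. A second resource changes this completely.

**Theorem 9** *For every $m\ge1$ there is an economy with one product, two resources and $4m+4$ firms that has the following property at every admissible tax. Let $r=d_N-\Delta$, with $2\le\Delta\le2^{m+3}+2$.*

*(a) If $|\Delta-8l|<2$ for some integer $l$, then $r$ is not sustainable under any rule.*

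*(b) Otherwise $r$ is $CEA$-sustainable.*

*For any $\varepsilon>0$, all entries of $B$ can be taken within a factor $1+\varepsilon$ of each other.*

By the last statement, all these changes can occur while both the hypothesis of Corollary 13 of GLSM and the condition $r\ge d_N$ fail by an arbitrarily small relative margin.

**Example 10** *For $m=1$, one unit of the product needs one permit and one unit of each resource, and we may take*
$$B=\begin{bmatrix}208&128&192&128&228&92&170&168\\128&208&128&192&92&228&168&170\end{bmatrix},\qquad d_N=1314.$$
*The $CEA$-sustainable caps in $[1296,1312]$ are $\{1296\}\cup[1300,1304]\cup[1308,1312]$.*

Exponential growth in the number of firms is the worst possible.

**Theorem 11** *For $n\ge8$, let $\Gamma(n)$ be the maximum number of connected components of the set of $CEA$-sustainable caps over economies with $n$ firms and one product. Then*
$$2^{\lfloor n/4\rfloor-1}<\Gamma(n)\le n4^n.$$
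*The lower bound holds already with two resources.*

## 7 Managerial implications

Stability at a binding cap does not carry over to the next, tighter one. Outside the two known ranges, each cap in a reduction schedule has to be examined separately. In general there is no critical cap that could be located by bisection.

Small steps do give some protection. If the present cap is sustainable and is cut by five per cent, $CEA$ still allows every coalition to be paid ninety-five per cent of its worth. By Theorem 7, no rule can promise more in every economy.

Finally, the other instruments need not help. In the economies of Theorem 9, every continuous reduction across the stated range passes through $2^m$ separate intervals of unsustainable caps, however the rule and the admissible tax are adjusted along the way. An authority that insists on stability has to jump over those intervals.

## 8 Concluding remarks

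For firms with equal individual demands, the two known sufficient conditions, together with closedness and the finite number of intervals, describe all possible sets of $CEA$-sustainable caps. For general economies, the proportional bound of Proposition 6 is, up to approximation, the only restriction on a positive continuous stability profile.

These are worst-case results, and each has a limitation. Theorems 4 and 7 keep the tax fixed. The economies of Theorem 7 have a very large number of firms and products. In Theorem 9 the changes take place in a range of caps that is short compared with $d_N$.

Three problems remain: to describe all sets of sustainable caps for prescribed unequal demands, to describe the stability profiles for a fixed number of firms, and to find the exponential growth rate of $\Gamma(n)$, which our bounds place between $2^{1/4}$ and $4$.

## References

Bachrach, Y., Elkind, E., Meir, R., Pasechnik, D., Zuckerman, M., Rothe, J., Rosenschein, J.S. (2009). The cost of stability in coalitional games. arXiv:0907.4385.

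Debreu, G. (1974). Excess demand functions. *Journal of Mathematical Economics* 1, 15–21.

Faigle, U., Kern, W. (1993). On some approximately balanced combinatorial cooperative games. *Zeitschrift für Operations Research* 38, 141–152.

Funaki, Y., Yamato, T. (1999). The core of an economy with a common pool resource: a partition function form approach. *International Journal of Game Theory* 28, 157–171.

Gallo, O., Inarra, E. (2018). Rationing rules and stable coalition structures. *Theoretical Economics* 13, 933–950.

Gutiérrez, E., Llorca, N., Sánchez-Soriano, J., Mosquera, M. (2016). On the effects of a common-pool resource on cooperation among firms with linear technologies. arXiv:1602.00525.

Gutiérrez, E., Llorca, N., Sánchez-Soriano, J., Mosquera, M. (2018). Sustainable allocation of greenhouse gas emission permits for firms with Leontief technologies. *European Journal of Operational Research* 269, 5–15. Results are numbered as in the arXiv version of February 2024.

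Karp, R.M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 85–103.

Martínez Mori, J.C., Toriello, A. (2025). Linear production games with non-transferable utilities. arXiv:2506.05251.

Mas-Colell, A. (1977). On the equilibrium price set of an exchange economy. *Journal of Mathematical Economics* 4, 117–126.

Murty, K.G. (1980). Computational complexity of parametric linear programming. *Mathematical Programming* 19, 213–219.

Owen, G. (1975). On the core of linear production games. *Mathematical Programming* 9, 358–370.

Shapley, L.S., Shubik, M. (1969). On market games. *Journal of Economic Theory* 1, 9–25.

Telser, L.G. (1994). The usefulness of core theory in economics. *Journal of Economic Perspectives* 8(2), 151–164.

Zumer, Y., Segal-Halevi, E., Sarne, D. (2026). Bankruptcy rules for strategic agents. arXiv:2611.04859.

## 9 Appendix

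Throughout, $v_r$ stands for $v_r^{CEA}$.

**Proof of Lemma 2.** (a) In any partition containing $S$, either all claims are met, or the whole cap is distributed and the outsiders receive at most $\beta$. So $S$ receives at least $\min\{d_S,r-\beta\}$. The result follows because $F_S(\min\{d_S,r-\beta\})=F_S(r-\beta)$.

(b) Suppose that $S$ receives $z>t$. Under $CEA$, every other $T\in P$ receives at least $\min\{d_T,z\}\ge h_T$. Since $z>h_S$, the awards exceed $r$, a contradiction. ■

**Proof of Proposition 3.** Each function $r\mapsto v_r(S)$ is continuous and piecewise linear with finitely many pieces. Hence $(0,\infty)$ is covered by finitely many closed intervals on which all these functions are affine. On one such interval, the pairs $(r,x)$ with $x$ in the core of $v_r$ are defined by finitely many weak linear inequalities. Their projection on the $r$-axis is empty or a closed interval. This proves the first statement.

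For the second we use the theorem of Owen (1975): a game $S\mapsto\max\{\pi\cdot y: A'y\le\sum_{i\in S}\beta^i,\ y\ge0\}$, with $\beta^i\ge0$ and finite values, has a non empty core. It suffices to bound $v_r$ from above by such a game with the same value at $N$.

If $r\ge d_N$, take $S\mapsto F_S(d_S)$, the game without the emission constraint.

If $r\le n\min_id_i$, let the outsiders of $S$ stay single. Lemma 2(b) with $h_T=|T|r/n$ and $t=|S|r/n$ gives $v_r(S)\le F_S(|S|r/n)$. The right side is the game in which each firm owns $r/n$ permits. ■

**Proof of Theorem 4.** Proposition 3 shows that (i) implies (ii). Assume (ii). We construct the economy in three steps.

*Step 1: two concave functions.* Put $U=D/n$ and
$$K'=\{a\}\cup\{u\in[a,U]:nu\in K\}.$$
This is a compact finite union of intervals that contains $a$ and $U$. For $u\in[a,U]$, let $\rho(u)$ be the distance from $u$ to $K'$. Then $\rho(a)=\rho(U)=0$ and $\rho(u)\le u-a$. Choose $a=u_0<u_1<\dots<u_k=U$ so that $\rho$ is affine on each $[u_{l-1},u_l]$. Its slopes lie in $\{-1,0,1\}$.

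Let $\chi$ be the continuous function on $[a,U]$ with $\chi(a)=(n+2k)a$ and slope $n+2(k-l)$ on $[u_{l-1},u_l]$. Put $\tau(u)=(nu-a)/(n-1)$, so that $\tau(a)=a$ and $\tau^{-1}(u)=u-(u-a)/n$.

Define $\psi(u)=\phi(u)=(n+2k)u$ on $[0,a]$, and
$$\psi=\chi-\rho\ \text{ on }[a,U],\qquad \phi=\chi\circ\tau^{-1}\ \text{ on }[a,\tau(U)].$$
Extend both functions as constants to the right.

The function $\phi$ is concave, and strictly increasing up to $\tau(U)$. The slope of $\psi$ on $[u_{l-1},u_l]$ is within $1$ of $n+2(k-l)$. So $\psi$ is also concave, and it is strictly increasing up to $U$.

Furthermore, $\phi\le\psi$. They agree on $[0,a]$. On $[a,U]$, since all slopes of $\chi$ are at least $n$,
$$\chi(u)-\phi(u)=\chi(u)-\chi\Big(u-\frac{u-a}{n}\Big)\ge u-a\ge\rho(u).$$
For $u\ge U$ we have $\phi(u)\le\chi(U)=\psi(u)$.

*Step 2: the economy.* Take the team economy with the following products, where $l$ ranges over the indices with $u_l>0$:

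- $(\{i\},a,\phi(a))$ for each firm $i$, if $a>0$;
- $\big(T,(n-1)\tau(u_l),(n-1)\phi(\tau(u_l))\big)$ for each $T$ with $|T|=n-1$;
- $(N,nu_l,n\psi(u_l))$.

Let $\omega_S(u)$ be $\phi(\min\{a,u\})$ if $|S|\le n-2$, $\phi(u)$ if $|S|=n-1$, and $\psi(u)$ if $S=N$. We claim that
$$F_S(z)=|S|\,\omega_S(z/|S|).\tag{2}$$
Each $\omega_S$ is concave and nondecreasing, with $\omega_S(0)=0$. Every product available to $S$ satisfies $\pi\le|T|\,\omega_S(e/|T|)$. For a feasible plan, the weights $y_j|T_j|/|S|$ add up to at most $1$ by (1). Jensen's inequality, with the remaining weight placed at $0$, gives "$\le$" in (2).

At each positive breakpoint of $\omega_S$ the bound is attained, either by one unit of a product with team $S$ or by one unit of each member's own product. Since $F_S$ is concave and nondecreasing, (2) follows.

By (2), and because $n\ge3$, we have $d_i=a$, $d_{N\setminus\{i\}}=(n-1)\tau(U)=D-a$ and $d_N=D$.

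*Step 3: the sustainable caps.* By Proposition 3 we need only consider $r=nu$ with $a<u<U$. Lemma 2(a) gives, for every rule $f$,
$$v_r^f(N\setminus\{i\})\ge F_{N\setminus\{i\}}(r-a)=(n-1)\phi(\tau(u))=(n-1)\chi(u).\tag{3}$$
If $x$ is in the core of $v^f_r$, adding these $n$ constraints gives $x(N)\ge n\chi(u)$. But $x(N)=n\chi(u)-n\rho(u)$. So $\rho(u)=0$, that is, $r\in K$.

Conversely, let $r\in K$ and pay each firm $\psi(u)=\chi(u)$. Since $r>2a$, the $CEA$ rule meets the claim of a lone outsider in full. So (3) is an equality for $CEA$, and the coalitions of size $n-1$ are satisfied. A smaller coalition is worth at most $|S|\phi(a)=|S|\psi(a)\le|S|\psi(u)$. Hence $r$ is $CEA$-sustainable. ■

**Proof of Proposition 6.** Let $W(r)=\min\{x(N):x(S)\ge v_r(S)\text{ for all }S\}$. Then $W(r)\ge F_N(r)>0$, and rescaling payoff vectors shows that $\alpha^{CEA}(r)=F_N(r)/W(r)$.

Changing every $v_r(S)$ by at most $\epsilon$ changes $W(r)$ by at most $n\epsilon$, so $W$ is continuous. It is nondecreasing because every $v_r(S)$ is. Finally, $F_N(r)/r$ is nonincreasing, since $F_N$ is concave and $F_N(0)=0$. ■

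**Proof of Theorem 7.** We may assume that $\varepsilon\le1$. The function $H(r)=r/\sigma(r)$ is continuous and nondecreasing on $I$, and $H(r)\ge r$. Put $G=H(\overline r)$ and $\theta=\varepsilon\underline r/6$.

*Step 1: parameters.* Take an integer $J\ge2$, and put $\eta=(\overline r-\underline r)/(J-1)$ and $t_j=\underline r+(j-1)\eta$ for $0\le j\le J$. Choose $J$ so large that $t_0>0$ and $H(t_{j+1})-H(t_j)\le\theta$ for $1\le j<J$. Let
$$\gamma_j=H(t_j)-2\theta\qquad(1\le j\le J),$$
so that $\theta\le\gamma_1\le\dots\le\gamma_J\le G$. Choose an integer $M\ge2$ with
$$\frac{G\,\overline r}{M\eta}\le\theta.\tag{4}$$
Put $\mu_j=M^{-2j}$ for $j\ge0$, and $\kappa=\theta/\overline r$.

*Step 2: the economy.* Let $E_j$ be the set of two-element subsets of $\{1,\dots,2M^{2j}\}$, and let $\Omega=E_1\times\dots\times E_J$. The set of firms is $N=\{1,\dots,M\}\times\Omega$. It is divided into the groups $N_i=\{i\}\times\Omega$. Write $\nu(S)=|S|/n$.

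For $1\le j\le J$ and $1\le u\le2M^{2j}$, define
$$Z_{j,u}=\{(i,\omega)\in N:u\in\omega_j\}.$$
This set contains a fraction $\mu_j$ of each group. Any two of these sets intersect. For fixed $j$, each firm belongs to exactly two of them.

Take the team economy with three kinds of products.

- *Main products of level $j$*, for $1\le j\le J$: $(Z_{j,u},\eta,\gamma_j\mu_j)$ for each $u$.
- *Auxiliary products of level $j$*, for $1\le j\le J$: $\big(T,\ t_{j-1}\nu(T),\ \kappa\,t_{j-1}\nu(T)\big)$ for each $T$ that lies within one group and has $|T|>(1-\mu_{j-1})|\Omega|$.
- The product $(N,2\overline r,2\overline r)$.

The net profit per permit is $1$ for the last product and $\kappa<1$ for the auxiliary products. For the main products it is at most $G/(M^2\eta)$, which is less than $1$ by (4). Hence $F_N(z)=z$ for $z\le2\overline r$, and $d_N>\overline r$.

Now fix $r\in I$, and choose $j$ with $1\le j<J$ and $t_j\le r\le t_{j+1}$.

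*Step 3: the bound for every rule.* A coalition $T$ disjoint from $Z_{j,u}$ can make only auxiliary products. It misses at least a fraction $\mu_j$ of every group, so these products have level at most $j$. By (1), $d_T\le t_{j-1}\nu(T)$. The outsiders of $Z_{j,u}$ thus claim at most $t_{j-1}\le r-\eta$ in total. By Lemma 2(a),
$$v_r^f(Z_{j,u})\ge F_{Z_{j,u}}(\eta)\ge\gamma_j\mu_j.$$

Suppose that $x(N)=r$ and $x(S)\ge\alpha v_r^f(S)$ for all $S$. Adding over the $2/\mu_j$ values of $u$ gives $2r\ge2\alpha\gamma_j$. Moreover, $\gamma_j\ge H(r)-3\theta\ge(1-\varepsilon/2)H(r)$. Therefore
$$\alpha^f(r)\le\frac{\sigma(r)}{1-\varepsilon/2}\le\sigma(r)+\varepsilon.$$

*Step 4: the bound for $CEA$.* We show that
$$v_r(S)\le H(r)\,\nu(S)\quad\text{for all }S.\tag{5}$$
This holds for $S=N$, so let $S\ne N$. Let the outsiders form the non empty sets among $T_i=N_i\setminus S$, and let $z$ be the $CEA$ award of $S$ in this partition. Consider any plan of $S$ that emits at most $z$.

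The auxiliary products and the main products of level at most $j+1$ satisfy $\pi\le\gamma_{j+1}\nu(T)$. By (1), together they yield at most $\gamma_{j+1}\nu(S)$.

The only other products that $S$ may make are main products of level $l\ge j+2$. We claim that they yield at most $\theta\nu(S)$. There is nothing to prove unless $j+2\le J$. Such a product is available only if $\mu_l\le\nu(S)$, and it yields at most $G\mu_l/\eta$ per permit. So these products yield at most
$$\frac{Gz}{\eta}\min\{\mu_{j+2},\nu(S)\}.\tag{6}$$
We distinguish two cases.

1) $\nu(S)\ge M\mu_{j+2}$. Since $z\le\overline r$, the quantity (6) is at most $\theta\nu(S)$ by (4).

2) $\nu(S)<M\mu_{j+2}=\mu_{j+1}/M$. Then $|S|<\mu_{j+1}|\Omega|$, so each $T_i$ is the team of an auxiliary product of level $j+2$. As $T_i$ lies in one group and $M\ge2$, it can make only auxiliary products. All of them yield $\kappa$ per permit. Hence $F_{T_i}$ is strictly increasing up to $t_{j+1}\nu(T_i)$, and so $d_{T_i}\ge r\nu(T_i)$. Lemma 2(b) with $h_T=r\nu(T)$ and $t=r/M$ gives $z\le r/M$. Again (6) is at most $\theta\nu(S)$ by (4).

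This proves the claim. Since $\gamma_{j+1}+\theta=H(t_{j+1})-\theta\le H(r)$, inequality (5) follows. The equal split $x_i=r/n$ therefore satisfies
$$x(S)=\sigma(r)H(r)\nu(S)\ge\sigma(r)\,v_r(S)$$
for all $S$, and $\alpha^{CEA}(r)\ge\sigma(r)$. ■

**Proof of Corollary 8.** For $i=0,\dots,k-1$, let $H$ rise linearly from $L^i$ to $L^{i+1}$ on $[L^i,2L^i]$ and remain constant on $[2L^i,L^{i+1}]$. Then $H$ is continuous and nondecreasing on $[1,L^k]$, and $H(r)\ge r$. Apply Theorem 7 with $\sigma(r)=r/H(r)$ and $\varepsilon=1/L$. ■

**Proof of Theorem 9.** *Step 1: the economy.* Put $R=2^{m+2}$ and $L=4R$, and take any $M\ge5^mL$. One unit of the product needs one permit and one unit of each resource. We normalize its net profit to $1$, so that $F_S(z)=\min\{z,d_S\}$.

The firms come in pairs of twins $i^+,i^-$, with $i\in\{0,1,\dots,2m,*\}$. Firm $i^\pm$ owns $(s_i\pm w_i,\ s_i\mp w_i)$, where for $j=1,\dots,m$:

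| $i$ | $s_i$ | $w_i$ |
|---|---|---|
| $0$ | $M+R$ | $(1+5+\dots+5^{m-1})L+R$ |
| $2j-1$ | $M$ | $5^{j-1}L$ |
| $2j$ | $M$ | $2\cdot5^{j-1}L+2^{j+1}$ |
| $*$ | $M+R+1$ | $1$ |

All endowments are positive, and their ratios tend to $1$ as $M\to\infty$. We call the pairs $1,\dots,2m$ *ordinary*, and the firms $*^\pm$ *helpers*.

Put $s(i^\pm)=s_i$ and $w(i^\pm)=\pm w_i$, and extend both additively to coalitions. Then
$$d_S=s(S)-|w(S)|.$$
Thus demands are superadditive and $d_N=s(N)$.

Write $\Delta=2\delta+2$, so that $0\le\delta\le R$. The condition in (a) says that $4l-2<\delta<4l$ for some $l\in\{1,\dots,2^m\}$.

*Step 2: signed sums.* For $\xi\in\{-1,0,1\}^{2m}$ write $\xi\cdot w=\sum_{i=1}^{2m}\xi_iw_i$. We need two facts.

(F1) If $\xi\ne0$, then $|\xi\cdot w|>2R+2$.

(F2) Either $|w_0-\xi\cdot w|>R+2$, or $\xi\neq0$ and $w_0-\xi\cdot w\in\{4,8,\dots,R\}$. Each of these multiples of $4$ occurs for some $\xi$.

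To prove them, note that a sum $\sum_jc_j5^{j-1}$ with integer digits $|c_j|\le4$ vanishes only if all digits vanish. Note also that $\sum_j2^{j+1}=R-4$. We have
$$\xi\cdot w=L\sum_j(\xi_{2j-1}+2\xi_{2j})5^{j-1}+\sum_j\xi_{2j}2^{j+1}.$$
If $\xi\ne0$, some digit is nonzero, so $|\xi\cdot w|\ge L-(R-4)>2R+2$. This is (F1). Similarly,
$$w_0-\xi\cdot w=L\sum_j(1-\xi_{2j-1}-2\xi_{2j})5^{j-1}+R-\sum_j\xi_{2j}2^{j+1}.$$
If some digit is nonzero, the absolute value is at least $L-(2R-4)>R+2$. All digits vanish exactly when every $(\xi_{2j-1},\xi_{2j})$ is $(1,0)$ or $(-1,1)$. These $2^m$ choices give the values $4,8,\dots,R$. This is (F2).

*Step 3: part (a).* Let $4l-2<\delta<4l$, and suppose that $x$ is in the core of $v_r^f$. Let $T$ be a non empty proper coalition. We claim that
$$x(T)\le\max\{r-d_{N\setminus T},\,d_T\}.$$
This is clear if $d_T>r$. Otherwise, superadditivity and Lemma 2(a) give $x(N\setminus T)\ge\min\{d_{N\setminus T},r-d_T\}$, which is the claim. Since $d_{N\setminus T}=d_N-s(T)-|w(T)|$, we obtain
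$$s(T)-x(T)\ge\min\{\Delta-|w(T)|,\ |w(T)|\}.\tag{7}$$

By (F2), choose $\xi$ with $w_0-\xi\cdot w=4l$. Let
$$S_0=\{0^+\}\cup\{i^-:\xi_i=1\}\cup\{i^+:\xi_i=-1\},$$
and let $\overline S_0$ be the set of twins of its members. Then $w(S_0)=4l=-w(\overline S_0)$.

Partition $N$ into $S_0$, $\overline S_0$, the ordinary pairs with $\xi_i=0$, and the two helpers as singletons. The right side of (7) is $0$ for each ordinary pair and $1$ for each helper. For $S_0$ and for $\overline S_0$ it is $\min\{2\delta+2-4l,\,4l\}>\delta$. Adding gives $s(N)-x(N)>2\delta+2=\Delta$. This contradicts $x(N)=r$.

*Step 4: part (b).* Define
$$x_{0^\pm}=M+R-\delta,\qquad x_{*^\pm}=M+R,\qquad x_{i^\pm}=M\quad(1\le i\le2m).$$
Then $x(N)=r$, and every firm is paid at least $M$. A coalition with $d_S\le x(S)$ is satisfied. So let $S\ne N$ have $d_S>x(S)$. By Lemma 2(b) with $h_T=x(T)$ and $t=x(S)$, it suffices to partition $N\setminus S$ into blocks $T$ with
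$$x(T)\le d_T\quad\text{and}\quad x(T)\le x(S).\tag{8}$$
An ordinary pair has $x(T)=d_T=2M$, and a single helper has $x(T)=d_T=M+R\le2M$. These blocks therefore satisfy (8) whenever $S$ has at least two members.

Let $S'$ be $S$ without its helpers. Put $h=|S\setminus S'|$ and $k=|S\cap\{0^+,0^-\}|$. Then
$$0<d_S-x(S)=k\delta+h-|w(S)|.\tag{9}$$
For each $h\in\{0,1,2\}$ we have $h+|w(S\setminus S')|\le2$. Hence
$$|w(S')|<k\delta+2.\tag{10}$$
We distinguish three cases.

1) $k=2$. By (10) and (F1), $S'$ is a union of pairs. So $N\setminus S$ splits into ordinary pairs and single helpers, and (8) holds.

2) $k=0$. Again $S'$ is a union of pairs. Then (9) forces $h=2$, so $x(S)\ge2(M+R)$. Split $N\setminus S$ into ordinary pairs and the block $\{0^+,0^-\}$. The latter has $x(T)=2(M+R-\delta)$ and $d_T=2(M+R)$, so (8) holds.

3) $k=1$. By symmetry, assume that $0^+\in S$. By (10) and (F2), $S$ contains an ordinary firm and $w(S')=4l$ for some $l\in\{1,\dots,2^m\}$ with $4l<\delta+2$. Since $\delta\notin(4l-2,4l)$, we get $\delta\ge4l$.

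Let $S_0$ consist of the members of $S'$ whose twins are not in $S'$, and let $\overline S_0\subseteq N\setminus S$ be the set of these twins. Then
$$x(\overline S_0)=x(S_0)\le x(S),\qquad d_{\overline S_0}-x(\overline S_0)=\delta-4l\ge0.$$
So $\overline S_0$ satisfies (8). The rest of $N\setminus S$ splits into ordinary pairs and single helpers, which satisfy (8) because $|S|\ge2$.

Thus $x$ is in the core of $v_r$. ■

**Proof of Theorem 11.** For the lower bound, apply Theorem 9 with $m=\lfloor n/4\rfloor-1$ and add at most three firms without resources. These firms change no demand and no $CEA$ award, so they are null players. The values $\Delta=8l+2$, for $l=0,\dots,2^m$, give sustainable caps. They are separated by the unsustainable caps with $\Delta=8l$, for $l=1,\dots,2^m$. Hence there are more than $2^m$ components.

For the upper bound, normalize profits so that $F_S(z)=\min\{z,d_S\}$. Then $v_r(S)=\min_{P\ni S}CEA(S|P)$. For $0\le z\le d_S$, the definition of $CEA$ shows that $CEA(S|P)\ge z$ if and only if $\sum_{T\in P}\min\{d_T,z\}\le r$. Therefore
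$$v_r(S)=\max\{z\in[0,d_S]:\Phi_S(z)\le r\},\qquad\Phi_S(z)=\max_{P\ni S}\sum_{T\in P}\min\{d_T,z\}.$$

The numbers $d_T$ cut $[0,d_S]$ into at most $2^n-1$ intervals. On each of them, $\Phi_S$ is a maximum of affine functions with slopes in $\{1,\dots,n\}$, so it has at most $n$ pieces. Thus $\Phi_S$ is continuous and strictly increasing on $[0,d_S]$, with at most $n(2^n-1)$ pieces.

The function $r\mapsto v_r(S)$ is the inverse of $\Phi_S$ up to $r=\Phi_S(d_S)$, and it is constant afterwards. It has at most $n(2^n-1)$ breakpoints in $(0,\infty)$. All coalitions together have fewer than $n4^n$ breakpoints. So $(0,\infty)$ is covered by at most $n4^n$ intervals on which every $v_r(S)$ is affine. As in the proof of Proposition 3, the sustainable caps in each of them form an interval or the empty set. ■
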